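# A Short Proof That Almost Orthogonal Examples Are All Support Vectors of the Nu Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the feature vectors of a ν-support vector machine (ν-SVM) with homogeneous hyperplanes are normalized and almost orthogonal, every example is a support vector. In this paper, we prove this theorem of Ikeda by moving a little weight from the heaviest example to the lightest. One inequality results, and it covers hard margins, soft margins, and convergence to the center of gravity. For $N$ examples, it suffices that the off-diagonal kernel values be less than $1/(2N-3)$ in magnitude, and this constant is optimal for hard margins. As a complement, we treat the opposite extreme, in which a smooth radial kernel becomes flat. For fixed examples, the rescaled solution then approaches that of the linear ν-SVM with a bias, provided that the latter problem is feasible.

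**Index Terms**—Asymptotic properties, kernel method, near orthogonality, ν-SVM, support vector machine (SVM).

## I. INTRODUCTION

A support vector machine (SVM) expresses its classifier as a weighted sum of the feature vectors of given examples [1]. The examples with positive weights are the support vectors, and their number enters classical bounds on the generalization error. It is therefore of interest to know how the kernel function affects the weights.

Extreme kernels offer one approach to this question. Keerthi and Lin [2] determined the limits of the standard SVM with the Gaussian kernel. Ikeda [3] studied the ν-SVM of [4] with normalized feature vectors. His main theorem [3, Th. 1] states that all examples are support vectors of the hard-margin machine if the kernel is small on every pair of distinct examples. The proof identifies the solution with the center of a smallest enclosing ball and estimates two distances from this center, using a bound on the weights that is derived in an appendix. Soft margins are handled afterward.

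The same phenomenon has since been studied in high-dimensional statistics. For a nonsingular kernel matrix, Hsu, Muthukumar, and Xu [5, Lemma 1] characterized it by a sign condition involving the inverse of that matrix, which must then be estimated. The closest later result known to us is due to Frei, Vardi, Bartlett, and Srebro [6, Sec. 3], who analyzed the Karush–Kuhn–Tucker conditions of the hard-margin problem. For $N$ unit vectors with inner products at most $\varepsilon\le 1/(3N)$ in magnitude, they showed that all weights are positive and that their ratios are at most $1/(1-2N\varepsilon)$. They also allow unequal norms, which we do not consider.

The purpose of this paper is to give a simpler proof of Ikeda's theorem. We compare the largest weight directly with the smallest, so that no enclosing ball, matrix inverse, or preliminary bound on the weights or the margin is needed. The argument is the same for hard and soft margins, and it works for $\varepsilon<1/(2N-3)$. Since this range is optimal for hard margins, the simplification loses nothing in strength.

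Both ingredients of the proof are known. Moving weight between two examples is the basic step of the Mitchell–Dem'yanov–Malozemov algorithm [7] and of sequential minimal optimization [8]. Comparing the vector that has the largest coefficient with an unused vector is standard in greedy sparse approximation, where the threshold $1/(2m-1)$ appears for sums of $m$ terms [9], [10]. Our constant is the case $m=N-1$. The contribution here is the observation that these two steps suffice for the theorem.

Section II fixes the notation. Section III proves the main theorem and then treats the other extreme considered in [3]. Section IV applies the results to the Gaussian kernel, Section V shows that the constant is optimal, and Section VI concludes.

## II. THE NU SVMs

### A. Formulation

Let $(x_i,y_i)$, $i=1,\dots,N$, be given, where $N\ge2$ and $y_i\in\{-1,1\}$. Let $K(x,z)=f(x)\cdot f(z)$ be a kernel whose feature map $f$ takes values in a real inner product space. We assume the normalization $K(x,x)=1$ throughout, and we also call the unit vector $f_i=y_if(x_i)$ an example.

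As in [3], the ν-SVM with homogeneous hyperplanes is taken in its dual form

$$
\min_{\alpha\in A_C}\|w\|^2,\qquad w=\sum_{i=1}^N\alpha_if_i, \tag{1}
$$

where

$$
A_C=\Big\{\alpha\in\mathbb R^N:\ 0\le\alpha_i\le C,\ \sum_i\alpha_i=1\Big\}. \tag{2}
$$

We assume $C\ge1/N$, so that $A_C$ is nonempty and compact and a solution exists. An example $f_i$ is a *support vector* if $\alpha_i>0$. The output of the machine for an input $x$ is

$$
h_\alpha(x)=w\cdot f(x)=\sum_i\alpha_iy_iK(x_i,x). \tag{3}
$$

### B. Reduced Convex Hull

Hard margins correspond to $C\ge1$, in which case $w$ ranges over the convex hull of the examples. For soft margins, $C<1$, it ranges over their reduced convex hull [11]. In both cases, (1) asks for the shortest vector in the set. At $C=1/N$, the set consists only of the center of gravity $g=\frac1N\sum_if_i$.

## III. ASYMPTOTIC PROPERTIES OF THE SOLUTIONS

The first subsection contains the main theorem and its entire proof. The second is independent of the first and concerns the opposite extreme.

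### A. Almost Orthogonal Feature Vectors

**Theorem 1:** Suppose that the kernel is normalized and that

$$
|K(x_i,x_j)|\le\varepsilon\qquad\text{for all } i\ne j. \tag{4}
$$

Let $\alpha$ be any solution of (1), for any $C\ge1/N$. Then any two weights differ by at most $2\varepsilon$. If $\varepsilon<1/(2N-3)$, every example is a support vector.

*Proof:* Let $\alpha_j$ be the largest weight and $\alpha_k$ the smallest. If they are equal, all weights are $1/N$ and we are done. Otherwise $\alpha_j>0$ and $\alpha_k<C$, so a small weight $\tau>0$ can be moved from $f_j$ to $f_k$ without leaving $A_C$. This changes $\|w\|^2$ by $2\tau\,w\cdot(f_k-f_j)+O(\tau^2)$, and minimality gives $w\cdot f_j\le w\cdot f_k$.

By (4), $w\cdot f_i=\alpha_i+\sum_{l\ne i}\alpha_l\,f_l\cdot f_i$ is within $\varepsilon(1-\alpha_i)$ of $\alpha_i$. Hence

$$
\alpha_j-\varepsilon(1-\alpha_j)\ \le\ w\cdot f_j\ \le\ w\cdot f_k\ \le\ \alpha_k+\varepsilon(1-\alpha_k), \tag{5}
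$$

and so $\alpha_j-\alpha_k\le2\varepsilon$. If $\alpha_k=0$, the other $N-1$ weights sum to one, so $\alpha_j\ge1/(N-1)$ and (5) gives

$$
\varepsilon\ \ge\ \frac{\alpha_j}{2-\alpha_j}\ \ge\ \frac1{2N-3}.\qquad\blacksquare
$$

Since $C$ is arbitrary, this proves both the hard-margin theorem [3, Th. 1] and its soft-margin version [3, Cor. 2]. Convergence to the center of gravity follows at once.

**Corollary 2:** Under (4), every solution of (1) satisfies

$$
\Big|\alpha_i-\frac1N\Big|\le2\varepsilon,\qquad
\|w-g\|\le2N\varepsilon,\qquad
\frac{\min_i\alpha_i}{\max_i\alpha_i}\ge1-2N\varepsilon. \tag{6}
$$

*Proof:* Both $\alpha_i$ and $1/N$ lie in $[\alpha_k,\alpha_j]$, which gives the first bound. The second follows by the triangle inequality. For the third, divide $\alpha_k\ge\alpha_j-2\varepsilon$ by $\alpha_j\ge1/N$. ∎

The last bound recovers the ratio bound of [6] for unit vectors and extends it to soft margins.

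### B. Almost Identical Feature Vectors

The second analysis in [3] concerns radial kernels of large width $\sigma$. Put $t=1/\sigma^2$, and let $X\subset\mathbb R^n$ be a bounded set containing all the $x_i$. Following [2] and [3], we start from a Taylor expansion of the kernel. We assume that, for all small $t>0$ and all $x,z\in X$,

$$
K(x,z)=1-\frac t2\|x-z\|^2+t^2R_t(x,z),\qquad |R_t(x,z)|\le M. \tag{7}
$$

The examples, $C$, $X$, and $M$ are fixed as $t\to0$, and the constants in $O(\cdot)$ may depend on them.

Define the linear functions

$$
s(\alpha)=\sum_i\alpha_iy_i,\qquad
v(\alpha)=\sum_i\alpha_iy_ix_i,\qquad
q(\alpha)=\frac12\sum_i\alpha_iy_i\|x_i\|^2 .
$$

The inhomogeneous ν-SVM with the linear kernel is

$$
\min\|v(\alpha)\|^2\quad\text{subject to}\quad\alpha\in A_C,\ \ s(\alpha)=0. \tag{8}
$$

Suppose that (8) is feasible, let $\alpha^*$ be a solution, and put $v^*=v(\alpha^*)$. By strict convexity of the squared norm, $v^*$ does not depend on the choice of $\alpha^*$.

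We use the multiplier rule for linear constraints [12, Sec. 28]. It states that if $a$ minimizes a differentiable convex function $F$ on a polyhedron $P$ subject to a linear equation $s=0$, then there is a real $b$ such that $\nabla F(a)\cdot(\beta-a)+b\,s(\beta)\ge0$ for all $\beta\in P$. For $F=\|v\|^2/2$, it gives a number $b^*$ with

$$
v^*\cdot(v(\beta)-v^*)+b^*s(\beta)\ge0\qquad\text{for all }\beta\in A_C. \tag{9}
$$

Such a multiplier $b^*$ is an *optimal bias* of the linear machine, whose output is $v^*\cdot x+b^*$.

**Theorem 3:** Assume (7) and that (8) is feasible. For each $t$, let $\alpha$ be any solution of (1). Then, as $t\to0$, we have $s(\alpha)=O(t)$ and

$$
t^{-1}h_\alpha(x)=v^*\cdot x+b_t+O(\sqrt t) \tag{10}
$$

uniformly on $X$, where $b_t$ is bounded and each of its limit points is an optimal bias. If, in addition, $\alpha^*$ is the only solution of (8), then

$$
\|\alpha-\alpha^*\|=O(\sqrt t),\qquad
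h_\alpha(x)=h_{\alpha^*}(x)+s(\alpha)+O(t^{3/2}). \tag{11}
$$

*Proof:* Write $s,v,q$ for the values at $\alpha$. By (7), the cost (1) at $\alpha$ is within $Mt^2$ of $s^2-2tsq+t\|v\|^2$, and the cost at $\alpha^*$ is within $Mt^2$ of $t\|v^*\|^2$. Minimality of $\alpha$ gives

$$
s^2-2tsq+t\big(\|v\|^2-\|v^*\|^2\big)\le2Mt^2 .
$$

By (9), $\|v\|^2-\|v^*\|^2\ge\|v-v^*\|^2-2b^*s$. Substituting this and completing the square, we obtain

$$
\big(s-t(q+b^*)\big)^2+t\|v-v^*\|^2\le t^2\big(2M+(q+b^*)^2\big). \tag{12}
$$

Since $q$ is bounded on $A_C$, this shows both $s=O(t)$ and $\|v-v^*\|=O(\sqrt t)$. Next, (3) and (7) give

$$
h_\alpha(x)=s-tq+t\,v\cdot x-\frac t2s\|x\|^2+O(t^2), \tag{13}
$$

which proves (10) with the bounded quantity $b_t=s/t-q$.

For $\beta\in A_C$, the derivative of the cost at $\alpha$ in the direction $\beta-\alpha$ is nonnegative, that is, $\sum_i(\beta_i-\alpha_i)y_ih_\alpha(x_i)\ge0$. By (10), this implies

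$$
v^*\cdot(v(\beta)-v)+b_t\,(s(\beta)-s)\ge-O(\sqrt t).
$$

Since $v\to v^*$ and $s\to0$, every limit point of $b_t$ satisfies (9).

If $\alpha^*$ is unique, the Appendix shows that $\|\alpha-\alpha^*\|=O(|s|+\|v-v^*\|)$, which is the first part of (11). The second follows by subtracting from (13) the same expansion for $\alpha^*$. ∎

The theorem allows $v^*=0$, which occurs for hard margins when the convex hulls of the two classes meet. In that case, the leading term of (10) does not define a separating hyperplane.

## IV. EXAMPLE: GAUSSIAN KERNEL

Consider $K(x,z)=\exp(-\|x-z\|^2/(2\sigma^2))$, with the examples and $C\ge1/N$ fixed.

*Case 1: Small $\sigma$:* Suppose that the inputs are distinct, and let $\Delta$ be the least distance between two of them. Then (4) holds with $\varepsilon=\exp(-\Delta^2/(2\sigma^2))$. By Theorem 1, every example is a support vector as soon as

$$
2\sigma^2\ln(2N-3)<\Delta^2 .
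$$

By Corollary 2, $\|w-g\|\le2N\exp(-\Delta^2/(2\sigma^2))$. Neither statement depends on $C$ or on the labels.

*Case 2: Large $\sigma$:* Since $|e^{-u}-1+u|\le u^2/2$ for $u\ge0$, (7) holds with $M=(\operatorname{diam}X)^4/8$. If (8) is feasible, Theorem 3 shows that $\sigma^2h_\alpha(x)=v^*\cdot x+b_t+O(1/\sigma)$ on $X$, where $b_t$ approaches the set of optimal biases.

## V. OPTIMALITY OF THE CONSTANT

An exactly solvable example shows that the threshold in Theorem 1 cannot be raised.

**Proposition 4:** Let $N\ge2$, $C\ge1/(N-1)$, and $\varepsilon=1/(2N-3)$. There are normalized examples satisfying (4) for which (1) has a solution with $\alpha_N=0$. For $N\ge3$, it is the only solution.

*Proof:* Let $G$ be the symmetric matrix with unit diagonal and

$$
G_{ij}=-\varepsilon\quad(i<j<N),\qquad G_{iN}=\varepsilon\quad(i<N).
$$

Since $(N-1)\varepsilon\le1$, the matrix $G$ is diagonally dominant and hence positive semidefinite. It is therefore the Gram matrix of unit vectors $f_1,\dots,f_N$. For any labels, the kernel $K(x_i,x_j)=y_iy_jG_{ij}$ satisfies (4).

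Put $w=(f_1+\dots+f_{N-1})/(N-1)$, whose weights lie in $A_C$. Then

$$
w\cdot f_i=\frac{1-(N-2)\varepsilon}{N-1}=\varepsilon\quad(i<N),\qquad w\cdot f_N=\varepsilon .
$$

Thus every $u$ in the convex hull satisfies $w\cdot(u-w)=0$, so that $\|u\|^2=\|w\|^2+\|u-w\|^2$. Hence $w$ is the unique shortest vector. For $N\ge3$, the dominance is strict, so the $f_i$ are linearly independent and $w$ determines the weights. ∎

Consequently, every bound on the off-diagonal values $|K(x_i,x_j)|$ that depends only on $N$ and guarantees the conclusion of [3, Th. 1] is covered by Theorem 1. This comparison does not need the numerical constant in [3, (11)], which was missing from the copy available to us.

## VI. CONCLUSION

For normalized feature vectors, one transfer of weight shows that all $N$ examples are support vectors of the homogeneous ν-SVM whenever the off-diagonal kernel values are less than $1/(2N-3)$ in magnitude. The argument applies to hard and soft margins alike and bounds the distance to the center of gravity. The constant is optimal for $C\ge1/(N-1)$. For smaller feasible $C$, the constraints (2) already force every weight to be positive.

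For flat kernels satisfying (7), a comparison of two costs leads to the linear ν-SVM, when that problem is feasible. The constants in this second result depend on the examples, and we make no claim that they are uniform in $N$.

## APPENDIX
## AN UPPER BOUND ON $\|\alpha-\alpha^*\|$

The bound used in Theorem 3 is a special case of Hoffman's error bound [13], and we prove it directly. Suppose that $\alpha^*$ is the only solution of (8). Let $D$ be the closed cone of vectors $d\in\mathbb R^N$ such that $\sum_id_i=0$, $d_i\ge0$ whenever $\alpha_i^*=0$, and $d_i\le0$ whenever $\alpha_i^*=C$.

For $d\in D$, the point $\alpha^*+\tau d$ lies in $A_C$ for small $\tau>0$. If $d\ne0$, $s(d)=0$, and $v(d)=0$, this point would be a second solution of (8). Hence $|s(d)|+\|v(d)\|$ is positive on the compact set of unit vectors in $D$. By homogeneity, there is a $c>0$, independent of $t$, such that $|s(d)|+\|v(d)\|\ge c\|d\|$ on $D$. Since $\alpha-\alpha^*\in D$ for every $\alpha\in A_C$,

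$$
c\,\|\alpha-\alpha^*\|\le|s(\alpha)|+\|v(\alpha)-v^*\| .
$$

## REFERENCES

[1] V. N. Vapnik, *The Nature of Statistical Learning Theory*. New York: Springer, 1995.

[2] S. S. Keerthi and C.-J. Lin, "Asymptotic behaviors of support vector machines with Gaussian kernel," *Neural Comput.*, vol. 15, pp. 1667–1689, 2003.

[3] K. Ikeda, "Effects of kernel function on Nu support vector machines in extreme cases," *IEEE Trans. Neural Netw.*, vol. 17, no. 1, pp. 1–9, 2006.

[4] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett, "New support vector algorithms," *Neural Comput.*, vol. 12, pp. 1207–1245, 2000.

[5] D. Hsu, V. Muthukumar, and J. Xu, "On the proliferation of support vectors in high dimensions," in *Proc. AISTATS*, 2021; arXiv:2009.10670.

[6] S. Frei, G. Vardi, P. L. Bartlett, and N. Srebro, "Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization," in *Proc. COLT*, 2023; arXiv:2303.01462.

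[7] B. F. Mitchell, V. F. Dem'yanov, and V. N. Malozemov, "Finding the point of a polyhedron closest to the origin," *SIAM J. Control*, vol. 12, pp. 19–26, 1974.

[8] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods: Support Vector Learning*. Cambridge, MA: MIT Press, 1999, pp. 185–208.

[9] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[10] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, pp. 6–18, 2006.

[11] K. P. Bennett and E. J. Bredensteiner, "Duality and geometry in SVM classifiers," in *Proc. ICML*, 2000, pp. 57–64.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
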